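# Entropy reduction by adiabatic feedback that reads only the energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a classical Hamiltonian system whose control parameter advances slowly along a prescribed route, at a speed set by the current energy. For a fixed feedback law, averaging predicts that the entropy is conserved. We let the law depend on the slowness and resolve the energy arbitrarily finely. The phase-space volume that can be cooled to a given entropy is then bounded by a minimum-cut formula. For ergodic systems that satisfy an observability condition, this bound is approached arbitrarily closely, once reversals of arbitrarily small total length are added to the route. Under the same conditions, a narrow energy band can be cooled at nearly half the optimal rate of the averaged theory with complete information.

---

*Introduction.* The volume $\Omega$ enclosed by an energy shell has served as a mechanical model of entropy since Hertz, because an ergodic system conserves it under slow driving [1]. Feedback can lower the entropy, by an amount limited by the information gathered [2]. Such limits do not tell what a given slow actuator can achieve.

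Allahverdyan and Saakian [3], building on [4], answered this question by averaging. If a parameter $R$ of the Hamiltonian obeys $|\dot R|\le\epsilon$, the entropy $S=\ln\Omega$ falls at a rate of at most $\epsilon\nu$, where
$$\nu=\beta\,\langle\,|A-\langle A\rangle|\,\rangle,\qquad A=\partial_RH. \tag{1}$$
Here $\beta$ is the inverse temperature and the averages are microcanonical. They also found how the rate drops as the sensor gets coarser. Their controller always knows $R$ and the energy $E$. If it knows nothing else, their rate is zero.

Knowledge of the energy is exploited in microcanonical Szilard engines [5,6]. The quasistatic engines split the energy shell into ergodic components [7]. Versions that keep ergodicity work away from the quasistatic regime [8]. Stopping a process at a favourable moment is another known resource [9].

Here we determine how much entropy can be removed by slow feedback on the energy while the shells stay ergodic. We prove a limit valid for all such feedback laws, and construct laws that approach it. The construction uses the fine digits of the energy as a memory.

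Note that averaging fixes the feedback law before taking $\epsilon\to0$, whereas our laws depend on $\epsilon$. The averaged equations of [3] are therefore not contradicted. What fails is their entropy-information trade-off, when read as a bound on all controllers of a given small speed.

*Basics of the method.* Let $H(z,R)$ be a smooth Hamiltonian with $n$ degrees of freedom. The sets $\{H\le E\}$ are compact, locally uniformly in $R$. A *route* is a piecewise linear function $R=r(s)$, $0\le s\le L$, with slopes $\pm1$. Thus $s$ is the distance travelled by the parameter. A *blind feedback* is a law
$$\dot s=\epsilon F(E,s),\qquad 0\le F\le1, \tag{2}$$
with $F$ Lipschitz, while $z$ obeys Hamilton's equations. The process ends if $s$ reaches $L$. On a monotone route, (2) is a law $F(E,R)$ of [3]. On other routes the controller must also know which leg it is on.

Write $\Omega(z,s)$ for the volume enclosed by the shell through $z$. Write $\langle\cdot\rangle_{\omega,s}$ for the average over the shell $\Omega=\omega$, and $|G|$ for the volume of a set $G$. Along any trajectory,
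$$\frac{d\Omega}{ds}=b(z,s)\equiv\partial_s\Omega=r'(s)\,\beta\Omega\,(A-\langle A\rangle). \tag{3}$$
Hence $\langle b\rangle=0$ and $\langle|b|\rangle=\omega\nu$.

Throughout, the shells with $\Omega\ge\omega_0$ contain no equilibria, for some fixed $\omega_0>0$. Given a target $\omega_*>\omega_0$, define
$$W=\inf_\gamma\Big[\gamma(0)+\int_0^L ds\,\big\langle(\gamma'(s)-b)_+\big\rangle_{\gamma(s),s}\Big]. \tag{4}$$
The infimum is over Lipschitz curves $\gamma\ge\omega_*$, and $x_+=\max(x,0)$.

The constructions need three assumptions, for each $R$ on the route and for $\Omega\ge\omega_0$. Dots on observables denote derivatives along the flow at fixed $R$.

*i)* Each shell is ergodic.

*ii)* $\dot A\ne0$ almost everywhere on each shell.

*iii)* Outside a set of zero volume, $z$ is determined by $H,A,\dot A,\ddot A,\dots$

The last two are the observability condition. If $H$ is even in $z$, we may identify $z$ with $-z$.

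An *excursion* is a piece inserted into the route that returns to its starting value of $R$. We shall prove the following.

**1.** For every $\epsilon$ and every blind feedback, the initial states that ever reach $\Omega\le\omega_*$ have volume at most $W$. This does not need *i)–iii)*.

**2.** Assume *i)–iii)* and let $\eta>0$. For all small $\epsilon$ there is a blind feedback, on the route with added excursions of total length at most $\eta$, with the following property. All initial states with $\Omega\le W$, except for a volume $\eta$, reach $\Omega\le\omega_*+\eta$ and stay there. Their mean arrival time is at most $(L+\eta)/\epsilon$.

**3.** Assume *i)–iii)* and let the route be monotone. Let $\mathcal F(z,s)\in(0,1]$ be a smooth feedback with full access to $z$. Suppose that its averaged equations [3],
$$d\omega/d\tau=\langle\mathcal Fb\rangle,\qquad ds/d\tau=\langle\mathcal F\rangle,\qquad \tau=\epsilon t, \tag{5}$$
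lead from $(\omega_i,0)$ to $(\omega_f,L)$ in slow time $\tau_f$, staying above $\omega_0$. Let $\eta>0$, take $w$ small, and then $\epsilon$ small. Then a blind feedback, with excursions as in **2**, brings all but a fraction $\eta$ of the band $|\Omega-\omega_i|\le w$ to $s=L$ with $|\Omega-\omega_f|\le\eta$. The mean duration for these states is at most $(\tau_f+\eta)/\epsilon$.

For $n=1$, results **2** and **3** also hold without excursions, if the estimates of time are dropped.

Result **2** shows that **1** is sharp. Indeed, the excursions and the shift of the target raise $W$ by an amount that vanishes with $\eta$: shift a nearly optimal $\gamma$ up by $\eta$, and keep it constant during the excursions.

*Limit on the entropy reduction.* The set $F=0$ is invariant, since $E$ and $s$ do not change on it. A trajectory that starts with $F>0$ therefore has $F\ge\mu$ on any finite time interval, for some $\mu>0$. It suffices to prove **1** for $\max(F,\mu)$ and let $\mu\to0$.

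We can now use $s$ as time. The motion of $z$ is generated by the Hamiltonian
$$\int_0^{H(z,r(s))}\frac{dE}{\epsilon F(E,s)}, \tag{6}$$
so the map $z_0\mapsto z_s$ preserves volume.

Let $\psi$ decrease smoothly from $1$ to $0$ on a short interval $[0,h]$ and be constant outside it. Put $y_s=\Omega(z_s,s)-\gamma(s)$. By (3),
$$\sup_s\psi(y_s)\le\psi(y_0)+\int ds\,|\psi'(y_s)|\,(\gamma'-b)_+ .$$
The left side equals $1$ for each trajectory that reaches the target. Integrate over $z_0$, change variables to $z_s$, and let $h\to0$. The right side is then bounded by the bracket in (4). This proves **1**. The argument is a one-way flux estimate, as in variational transition-state theory [10].

Suppose that all states of entropy at most $S_i$ are cooled to $S_f=\ln\omega_*$. The choice $\gamma\equiv\omega_*$ gives
$$S_i-S_f\le\ln\frac W{\omega_*}\le\ln\Big[1+\frac12\int_0^L\nu(\omega_*,s)\,ds\Big]. \tag{7}$$
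The fully informed controller of [3] removes the entropy $\nu$ per unit distance. The same quantity limits the blind controller, but under a logarithm.

The second inequality in (7) is an equality if $\langle{\rm sign}\,b\rangle=0$ and $\langle|b|\rangle$ is nondecreasing in $\omega$. To see this, write the bracket in (4) as
$$\tfrac12[\gamma(0)+\gamma(L)]+\tfrac12\int ds\,\langle|\gamma'-b|\rangle$$
and use $\langle|\gamma'-b|\rangle\ge\langle|b|\rangle$.

*The energy as a memory.* Fix $R$ and a compact band $X$ of shells above $\omega_0$. Let $\phi_t$ be the flow on $X$. A tiny change $\lambda\delta$ of $R$ hardly moves $z$, but it adds $\lambda A(z)$ to $e=E/\delta$. A pause moves $z$ and leaves $e$ unchanged. We first study these operations on $X\times\mathbb R$, with $e$ as an independent variable:
$$U_g(z,e)=(z,e+g(z)),\qquad V_t(z,e)=(\phi_{t(H(z),e)}z,\,e). \tag{8}$$
The initial value of $e$ is unknown. The idea of computing with such a register, by cancelling its unknown content, comes from catalytic computation [11].

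A *program* is a finite composition of *steps* $U_{\lambda A+c(H)}$ and *pauses* $V_t$. Here $\lambda$ is real, $c$ is smooth, and $t\ge0$ is smooth with an integer period in $e$. The duration of a program is the sum of its pauses.

Consider a volume-preserving map with an assigned duration, both compatible with some integer period in $e$. Call it *programmable* if programs reproduce $z$, $e$ and the duration arbitrarily well, outside an arbitrarily small fraction of a common period cell.

Limits of programmable maps in this sense are programmable. In particular, piecewise continuous pauses are allowed. Compositions are programmable too. First approximate the later map by a program, which is uniformly continuous, and then approximate the earlier map.

Let $\mathcal C$ be the set of measurable $g$ for which $U_g$ is programmable with zero duration. We claim that *$\mathcal C$ contains every measurable function on $X$.*

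The set $\mathcal C$ contains $H$ and $A$. It is closed under sums and under convergence in measure. Rescaling $e$ by a nonzero rational turns programs into programs, so $\mathcal C$ is a real vector space.

Let $g\in\mathcal C$ be smooth and let $m$ be a large integer. Let $\vartheta\ge0$ be piecewise continuous with integer period $Q$, and take $t=\vartheta(e/m)/m$. The map $U_{-mg}V_tU_{mg}$ has duration $O(1/m)$, moves $z$ by $O(1/m)$, and acts on $e$ as
$$e\mapsto e-\vartheta(y+g)\,\dot g+O(1/m),\qquad y=e/m \bmod Q. \tag{9}$$
The choice $\vartheta=1$ shows that $\dot g\in\mathcal C$.

Next fix $k\ge1$ and solve the Vandermonde system
$$\sum_{j=1}^{k+1}\alpha_j\,j^{\,i+1}=-\delta_{ik},\qquad i=0,\dots,k.$$
Apply (9) for $j=1,\dots,k+1$ in turn, with $jg$ in place of $g$ and with $\vartheta(y)=C+\alpha_jy^k$ on $[0,Q)$. The constant $C$ makes these functions nonnegative. Its contribution is a multiple of $\dot g$, which we already know how to cancel. During these operations $y$ changes by $O(1/m)$. As $m\to\infty$, the remaining shift of $e$ tends to
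$$-\sum_j\alpha_j\,j\,(y+jg)^k\,\dot g=g^k\dot g,$$
unless $y$ is within $(k+1)\max|g|+1$ of an end of $[0,Q)$. The excluded fraction is $O(1/Q)$. Letting $Q\to\infty$ gives $g^k\dot g\in\mathcal C$.

Let $\mathbf a$ be a finite initial part of the list $H,A,\dot A,\dots$ Powers of linear forms span all polynomials. Hence $\frac d{dt}p(\mathbf a)\in\mathcal C$ for every polynomial $p$, and by approximation for every $C^1$ function $p$.

Take $p=\chi(\mathbf a)\,\xi(A)$, where $\chi$ is a polynomial and $\xi$ is a fine smoothed sawtooth. We can arrange that $\max|\xi|\to0$, while $\xi'(A)=1$ outside a set of vanishing volume (compare [12]). In the limit, $\chi(\mathbf a)\dot A\in\mathcal C$. By *iii)*, the polynomials $\chi(\mathbf a)$ are dense in measure among all measurable functions. By *ii)*, so are their products with $\dot A$. This proves the claim.

*Rearranging the energy shells.* Let $T=\phi_\sigma$ with $\sigma>0$. For all but countably many $\sigma$, almost no point is periodic under $T$. We use only such $\sigma$. A *forward map* is a measurable bijection of $X$ of the form
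$$\Gamma z=T^{k(z)}z,\qquad k(z)\in\{0,1,2,\dots\}. \tag{10}$$
It preserves volume, and we assign it the duration $\sigma k(z)$. We show that *for any fixed $\epsilon$, each forward map and its duration are limits in measure of blind feedbacks on excursions of vanishing length.*

Start with the map $T_P$ that sends each point of a set $P$ to its first return to $P$ and fixes the other points. Let $V$ be the pause of length $\sigma$ when $e\bmod1<1/m$, and of length zero otherwise. Consider
$$(V\,U_{1_P/m})^m,$$
and follow the digit $d=\lfloor me\rfloor\bmod m$.

A point outside $P$ with $d\neq0$ does not move. For a point of $P$, the digit increases until it becomes $0$. The point then travels along its orbit until it is back in $P$, where the digit starts to increase again. If the initial digit is at least the return time $\kappa(z)$, there is exactly one such trip. The result is $(T_Pz,\,e+1-(\kappa-1)/m)$, with duration $\sigma\kappa$. Let $m\to\infty$ and compose with $U_{-1_P}$. This shows that $(z,e)\mapsto(T_Pz,e)$ is programmable.

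For a general $\Gamma$ we use the decomposition into return maps familiar from the theory of full groups [13]. The set $P=\{k>0\}$ of points moved by $\Gamma$ is $\Gamma$-invariant. Therefore $T_P^{-1}\Gamma$ is again a forward map, and its exponent on $P$ is at most $k-1$. After $m$ repetitions, $\Gamma$ agrees on $\{k\le m\}$ with a product of $m$ return maps whose durations add up to $\sigma k$. So $(z,e)\mapsto(\Gamma z,e)$ is programmable.

It remains to turn a program into a feedback. The shifts $c(H)$ can be absorbed into the later pauses, since the final value of $e$ is irrelevant. Realize a step $U_{\lambda A}$ by changing $R$ by $\lambda\delta$ at full speed. Realize $V_t$ by setting
$$\frac1{\epsilon F(E,s)}=\frac1\epsilon+t(E,E/\delta)\,\varrho(s), \tag{11}$$
where $\varrho\ge0$ is a narrow smooth bump of unit integral. As the bump shrinks, this becomes a pause of length $t(E,E/\delta)$. A last step restores $R$. Both the length of the excursion and the time spent on steps are $O(\delta)$.

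As $\delta\to0$, the pair $(z,E/\delta)$ follows the program with a uniformly vanishing error. Its initial value $(z,H(z)/\delta)$ becomes uniformly distributed over a period cell. This follows from the Riemann–Lebesgue lemma, because $H$ has no critical points in $X$. The assertion about forward maps is proved.

For $n=1$, steps of one sign suffice if durations are ignored. Each shell is then a closed orbit of period $\tau_S(H)$. Let $\varrho$ be a narrow bump of unit integral near $0$ on the circle $\mathbb R/\mathbb Z$, and let $C\ge\max\varrho$. Alternate $m$ pauses of length $\tau_S/m$ with steps $\lambda_j=[C-\varrho(j/m)]/m\ge0$. The point $z$ returns to itself. As $m\to\infty$ and $\varrho$ narrows, the shift of $e$ tends to $C\langle A\rangle-A$. Since $\langle A\rangle$ is a function of $H$, this supplies the steps of the opposite sign.

*Transport across the shells.* We now prescribe which fraction $f$ of phase space should be occupied near each point, and realize this prescription by feedback.

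Let $f(z,s)\in[0,1]$ have compact support in $\{\Omega>\omega_0\}$. Divide $[0,L]$ into finitely many intervals, with the corners of the route among the division points, and let $f$ be smooth up to the ends of each interval. Differentiating $\int dz\,f\,\psi(\Omega)$ for a test function $\psi$ gives
$$\langle\partial_sf\rangle=\partial_s\langle f\rangle+\partial_\omega\langle fb\rangle. \tag{12}$$
Fix $\omega_1>\omega_0$. Assume that, for $\omega\ge\omega_1$, expression (12) vanishes and $\langle f\rangle$ has no jumps in $s$. Put
$$\Theta=\int_0^Lds\int d\omega\,\max_{\Omega(z,s)=\omega}f(z,s). \tag{13}$$

The transport statement is as follows. *Let $B$ be measurable and $\eta>0$. For all small $\epsilon$ there are a blind feedback, with excursions of total length at most $\eta$, and a set $G\subset B$ of initial states such that*
$$|G|\ge\int_B dz\,f(z,0)-\eta,\qquad \epsilon\int_Gdz\,t(z)\le\Theta+\eta. \tag{14}$$
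*By the time $t(z)$, the trajectory from $z\in G$ has either been stopped for good below $\omega_1$ or reached $s=L$. Those reaching $L$ have volume at most $\int dz\,f(z,L)+\eta$. Their final $\Omega$ is within $\eta$ of a value taken on the support of $f(\cdot,L)$. States that start below $\omega_1$ stay there.*

To prove this, choose a grid $s_k$ that contains the division points and has spacings $\Delta_k=s_k-s_{k-1}\le\epsilon^2$. Let $f_k^\pm$ be the one-sided limits of $f$ at $s_k$, with $f^+=f^-$ at $L$. Let $\Phi_k$ be the map produced by running from $s_{k-1}$ to $s_k$ at full speed. This run takes the time $\theta_k=\Delta_k/\epsilon\le\epsilon$.

We shall choose sets $G_k$ of local density $f_k^+$. At each $s_k$, including $s_0=0$, we stop the trajectories with $\Omega<\omega_1$. For $k\ge1$ we then work in the band $X=\{\omega_1\le\Omega(z,s_k)\le\omega_2\}$, where $\omega_2$ lies beyond the support of $f$. There we apply a forward map that takes most of $Y=X\cap\Phi_kG_{k-1}$ into $Y'=X\cap G_k$.

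This map is obtained by bracket matching, as in [14]. Put $u=1_Y-1_{Y'}$. Along an orbit of $T$, read $u=1$ as an opening bracket and $u=-1$ as a closing one. For $z\in Y$, let $j(z)\le\infty$ be the least $j\ge0$ with $\sum_{i=0}^ju(T^iz)=0$. Where $j$ is finite, $z\mapsto T^{j(z)}z$ is an injection into $Y'$.

Among the positions $T^{-i}z$, $0\le i<M$, the number of brackets still open after position $z$ equals the largest backward partial sum of $u$. Integrating this identity gives
$$\sigma\int_Ydz\,\min(j,M)=\int_Xdz\max_{0\le m\le M}\sigma\sum_{i=0}^{m-1}u(T^{-i}z). \tag{15}$$
Let $\sigma\to0$ with $M\sigma\to\Lambda$. By the continuity of the flow in $L^1$, the right side tends to
$$\mathcal D[u]=\int_Xdz\max_{0\le t\le\Lambda}\int_0^tdt'\,u(\phi_{-t'}z). \tag{16}$$
We discard the points with $j\ge M$. Up to errors that vanish with $\sigma$, their volume is at most $\mathcal D[u]/\Lambda$, and the integrated duration for the other points is at most $\mathcal D[u]$.

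The matching extends to a forward map. Let $P=\{z\in Y:0<j<M\}$, and let $\pi$ exchange each point of $P$ with its partner, which lies outside $Y$. Then $T_P^M\pi$ is a forward map, and it agrees with the matching on $\{j<M\}$.

To choose $G_k$, divide phase space into cells of small diameter $h$. Include each cell independently, with probability equal to the mean of $f_k^+$ over it. Integrate $1_{G_k}-f_k^+$ along a fixed orbit segment, or along the image of one under $\Phi_{k+1}^{-1}$. The mean is $O(h)$. The variance is at most the measure of the pairs of times at which the curve is in the same cell. This tends to zero because there are no equilibria.

These integrals are Lipschitz in their upper limit. Thus their contributions to (16) vanish in probability as $h\to0$. Likewise $|G_k|\to\int f_k^+$ and $|G_0\cap B|\to\int_Bf_0^+$. Since $\mathcal D$ is subadditive, we may replace $u$, with arbitrarily small error, by
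$$f_{k-1}^+\circ\Phi_k^{-1}-f_k^+=(f_k^-\circ\phi_{-\theta_k}-f_k^-)-\Delta_k\,\partial_sf+(f_k^--f_k^+)+O(\epsilon\Delta_k). \tag{17}$$
Here $\phi$ is the flow at $s_k$, and we used $\Phi_k^{-1}=\phi_{-\theta_k}+O(\theta_k\Delta_k)$.

For the first term of (17), the time integral in (16) telescopes to
$$\Big(\int_t^{t+\theta_k}-\int_0^{\theta_k}\Big)dt'\,f_k^-(\phi_{-t'}z).$$
Its contribution to $\mathcal D$ is therefore at most
$$\theta_k\int d\omega\,\big[\max_{\Omega=\omega} f_k^--\langle f_k^-\rangle\big]. \tag{18}$$

The second and third terms have zero mean on each shell of $X$. For such a function $g$, let $\bar g$ be its time average over an interval of length $t_0$. Then
$$\mathcal D[g]\le\Lambda\|\bar g\|_1+2t_0|X|\max|g|.$$
By *i)*, $\|\bar g\|_1$ decreases to zero along $t_0=1,2,4,\dots$ For $g=\partial_sf$ this convergence is uniform in $s$ on each interval, by Dini's theorem. The third term occurs only at the finitely many division points. Hence these two terms and the remainder in (17), summed over $k$, contribute $o(\Lambda)$ as $\Lambda\to\infty$ and $\epsilon\to0$.

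Take $\Lambda=K/\epsilon$ with $K$ fixed. The runs contribute at most $\sum_k\theta_k|G_{k-1}|$ to the integrated time. To leading order this cancels the negative terms in (18), and what remains is a Riemann sum for $\Theta/\epsilon$. The integrated time is thus at most $(\Theta+o(1))/\epsilon$. The total discarded volume is at most $(\Theta+o(1))/K$.

Choose $K$ large, then $\epsilon$ small, then $h$, and then $\sigma$. The points of $G_0\cap B$ that are never discarded satisfy (14). Until stopped, they lie in $G_k$ after the $k$th rearrangement. This gives the assertions about $s=L$.

Now replace each forward map by a feedback, as in the previous section. There are finitely many stages, all volume preserving. By Lusin's theorem, their compositions and durations converge in measure. We discard the arbitrarily small set where the errors are not small.

Finally, realize each stop by multiplying $F$ by a smooth factor with values in $[0,1]$. The factor vanishes on the segment $\{\Omega\le\omega_1\}$ at that point of the route, and equals $1$ outside a thin neighbourhood of the segment. No trajectory can cross this segment, because the set $F=0$ is invariant. As the neighbourhood shrinks, a trajectory arriving with $\Omega<\omega_1$ is held below $\omega_1$ for ever, and one arriving with $\Omega>\omega_1$ is unaffected. This proves the transport statement.

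For $n=1$ we may instead use steps in the direction of the next run, and deduct their vanishing length from that run. The last rearrangement is omitted, as it does not change the energy. All conclusions except the estimate of time then hold without excursions.

*Attaining the limit.* To prove **2**, we need an $f$ that carries the volume $W$ to the target. This is a continuous max-flow min-cut problem, of the kind studied in [15].

On a given shell, the possible pairs $(\rho,J)=(\langle f\rangle,\langle fb\rangle)$ with $0\le f\le1$ form a compact convex set $Z_{\omega,s}$. Its support function is
$$\max_{Z}\,(v\rho+v'J)=\langle(v+v'b)_+\rangle. \tag{19}$$

For $\omega\ge\omega_*$, let $N(\omega,s)$ be the infimum in (4) over curves on $[0,s]$ that end at $\omega$. The integrand in (4) lies between $(\gamma')_+$ and $(\gamma')_++\max|b|$. So any rise costs at least its height. In the limit of steep segments, a rise costs exactly its height and a drop costs nothing.

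It follows that $N\ge\omega$ and that $N$ is locally Lipschitz, with
$$0\le\partial_\omega N\le1,\qquad\partial_sN\ge0,\qquad N(\omega,0)=\omega,\qquad N(\omega_*,L)=W.$$
Put $\rho=\partial_\omega N$ and $J=-\partial_sN$. Almost everywhere, for all real $v$,
$$v\rho-J\le\langle(v-b)_+\rangle,\qquad v\rho+J\le v_+\le\langle(v+b)_+\rangle .$$
The first inequality comes from prolonging a curve with slope $v$. The second uses $J\le0$ and $\langle b\rangle=0$. By (19), $(\rho,J)\in Z_{\omega,s}$.

Replace $N$ by $\min(N,W)$. This keeps the inclusion, since $(0,0)\in Z$. Now $N=W$ both at $s=L$ and for $\omega\ge W$.

Mollify $N$ in $\omega$. Then interpolate it linearly in $s$, on a much finer grid that contains the corners of the route. The sets $Z$ are convex and vary continuously on each leg. So the new pair $(\rho,J)$ is as close to $Z_{\omega,s}$ as we wish, for $\omega_*+\eta/2\le\omega\le W+3\eta$.

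By *ii)*, $\langle b^2\rangle>0$. The functions $\frac12+\alpha+\alpha'b$ then show that, on this range, $Z$ contains a disc of fixed radius about $(\frac12,0)$. Replacing $N$ by $(1-\eta)N+\eta\omega/2$ therefore puts $(\rho,J)$ in the interior of $Z$.

Smooth functions $0<f<1$ on a shell give a dense convex subset of $Z$, and so realize every interior point. Extend such a function to nearby shells, and restore the two required averages by adding a small term $\alpha+\alpha'b$. A partition of unity in $(\omega,s)$ then gives a piecewise smooth $f$ with $\langle f\rangle=\partial_\omega N$ and $\langle fb\rangle=-\partial_sN$. For this $f$, expression (12) vanishes and $\langle f\rangle$ has no jumps.

Put $\omega_1=\omega_*+\eta$. Multiply $f$ by a cutoff in $\Omega$ that equals $1$ on $[\omega_1,W+\eta]$ and is supported in $(\omega_*+\eta/2,W+2\eta)$. Since $J=0$ above $W+\eta$, expression (12) still vanishes for $\omega\ge\omega_1$.

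Initially $\langle f\rangle\ge1-\eta$ for $\omega_1\le\omega\le W-\eta$. At $s=L$ we have $\langle f\rangle\le\eta/2$. Also $\Theta\le L(W+2\eta)$. Apply the transport statement with $B=\{\omega_1\le\Omega\le W\}$, and add the states that start below $\omega_1$. All but a volume $O(\eta)$ of $\{\Omega\le W\}$ is stopped below $\omega_1$, in mean time at most $(L+O(\eta))/\epsilon$. Renaming $\eta$ proves **2**.

*Negentropy production.* We turn to **3**. Let $f_0(z)\in[0,1]$ be a smooth approximation to the indicator of the band $|\Omega-\omega_i|\le w$, supported in that band. For $s\le s_*=Cw$, with $C$ large, take $f=f_0$. Then $\partial_sf=0$, and this stage contributes only $O(C^2w^2)$ to $\Theta$.

This first stage spreads the band over many shells. Indeed,
$$\Omega(z,s_*)=\Omega(z,0)+s_*b+O(s_*^2).$$
On any one shell at $s_*$, the support of $f_0$ therefore confines $b$ to an interval of length $3/C$, once $w$ is small. By *ii)*, the distribution of $b$ on the initial shell has no atoms, and the distributions on nearby shells converge weakly to it. Hence $\langle f_0\rangle_{\omega,s_*}$ is uniformly small when $C$ is large and $w$ is small.

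For $s\ge s_*$, put
$$f=\frac{\rho\,\mathcal F}{\langle\mathcal F\rangle},\qquad \partial_s\rho+\partial_\omega\Big(\rho\,\frac{\langle\mathcal Fb\rangle}{\langle\mathcal F\rangle}\Big)=0,\qquad\rho(\omega,s_*)=\langle f_0\rangle_{\omega,s_*}. \tag{20}$$
Expression (12) vanishes. The characteristics of (20) are the trajectories of (5), and $\rho$ changes along them by a bounded factor. Thus $f\le1$ for large $C$.

As $w\to0$, $\rho$ concentrates on the trajectory from $\omega_i$ to $\omega_f$. Since $\max f\le\rho/\langle\mathcal F\rangle$ and $\int ds/\langle\mathcal F\rangle=\tau_f$ on that trajectory,
$$\Theta\le(\tau_f+o(1))\int dz\,f_0.$$
Apply the transport statement with $B$ equal to the band, with $\omega_1$ below the support of $f$, and with a tolerance much smaller than $\eta w$. This proves **3**.

Letting $\mathcal F$ approach the indicator of $\{b<0\}$ in (5) gives
$$\frac{dS}{d\tau}\to-\frac\nu2 . \tag{21}$$
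So a blind controller approaches half the fully informed rate (1), where the trade-off of [3] gives zero. This is consistent with (7), because a narrow band has a small volume.

*Examples.* For the oscillator $H=(p^2+Rq^2)/2$ treated in [3], we have $A=q^2/2$ and $\dot A=qp$. Assumptions *i)–iii)* hold after identifying $z$ with $-z$. The distribution of $b$ is symmetric, and $\nu=1/(\pi R)$. On a monotone route from $R_i$ to $R_f$, the exact limit on cooling all states below a given entropy is therefore
$$S_i-S_f=\ln\Big[1+\frac1{2\pi}\Big|\ln\frac{R_f}{R_i}\Big|\Big]. \tag{22}$$
Since $n=1$, it is approached by laws of the form $F(E,R)$.

For the moving trap $H=[p^2+(q-R)^2]/2$, the same argument gives
$$W=\omega_*+2L\sqrt{\omega_*/\pi}.$$
This is the area swept by a disc of area $\omega_*$ along a straight path of length $L$.

For this trap, cooling can also be seen directly. The variable $\zeta=(q-R+ip)e^{it}$ satisfies $\dot\zeta=-\dot Re^{it}$ and $\Omega=\pi|\zeta|^2$. For smooth $\varphi$, the drive $\dot R=\epsilon[2+\cos(t-\varphi(\epsilon t))]/3$ gives
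$$\zeta(t)=\zeta(0)-\frac16\int_0^{\epsilon t}d\tau\,e^{i\varphi(\tau)}+O(\epsilon).$$
A suitable $\varphi$ carries each point of the initial disc deep into the target disc. Closely spaced stops then retain all but an arbitrarily small fraction of the states. Since $R$ only increases, this is a law $F(E,R)$, and it cools within a time $O(1/\epsilon)$.

Chaotic examples are given by $H_0+RA$ near a connected Anosov shell of $H_0$. Nearby shells are Anosov as well, hence ergodic. For generic $A$, zero is a regular value of $\dot A$, and finitely many of $A,\dot A,\dots$ embed the shell, by the transversality count behind Takens' theorem [16]. Both properties are open. Thus *i)–iii)* hold near that shell, and **2** and **3** apply to processes confined to this neighbourhood.

*In conclusion*, the volume that can be cooled by feedback on the energy is bounded by the minimum cut (4). Under *i)–iii)*, and with arbitrarily short excursions allowed, no smaller bound holds, however slow the control. For a Gibbs initial state, the optimal probability of cooling is, in the same limiting sense, the Gibbs weight of $\{\Omega\le W\}$.

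The construction assumes noiseless dynamics and unlimited energy resolution. Fine readings of the energy carry information about $z$, so there is no conflict with the bounds of [2]. We have not determined how much resolution is needed, nor whether the excursions can be avoided for $n\ge2$.
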